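# A short convergence proof for the smoothed SAA approach to stochastic linear semidefinite inverse optimal value problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Hu, Xue and Chen approximate a stochastic linear semidefinite inverse optimal value problem by sampling the data and applying Fischer–Burmeister smoothing. They show that, with probability one, a limit of KKT points of the subproblems is S-stationary if the mean constraint operator is surjective, strict complementarity holds at the limit, and no bound on the cost vector is active there. We prove this theorem with one directional derivative and the Cauchy–Schwarz inequality. The proof needs neither surjectivity nor strict complementarity, and it allows active bounds when the operator is injective. We also show by an example that their companion theorem on global minimizers is false under its stated hypothesis of injectivity alone. We give a short proof of that theorem under the added assumption that the forward problem and its dual are strictly feasible for one admissible cost vector.

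**Keywords:** Inverse optimal value problem, Sample average approximation, S-stationary point, Central path

## 1 Introduction

An inverse optimal value problem asks for a cost vector whose optimal value is as close as possible to a prescribed number. Ahmed and Guan [1] studied this question for linear programs. Lu, Hu, Xue and Chen [9] extended it to linear semidefinite programs with random constraint data.

Let $A_1(\xi),\dots,A_n(\xi),B(\xi)$ be integrable random symmetric $m\times m$ matrices, and put
$$\mathcal Ax:=\sum_{i=1}^n x_i\,\mathbb E[A_i(\xi)],\qquad B:=\mathbb E[B(\xi)],\qquad S(x):=B-\mathcal Ax .$$
The forward problem is $\min\{c^Tx: S(x)\succeq0\}$. Given a target $v^*$ and a box $\mathcal C:=\{c\in\mathbb R^n:c^L\le c\le c^U\}$, the inverse problem of [9], in the variable $z=(c,x,Y)$, is
$$\begin{array}{ll}\min & f(z):=\tfrac12(c^Tx-v^*)^2\\ \text{s.t.}& c\in\mathcal C,\quad c+\mathcal A^*Y=0,\\ & Y\succeq0,\quad S(x)\succeq0,\quad \langle Y,S(x)\rangle=0.\end{array}\tag{1}$$
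The sample average approximation (SAA) method of [9] replaces the expectations by sample means and the last line by a smooth equation.

Smoothing of complementarity constraints goes back at least to Facchinei, Jiang and Qi [5]; for semidefinite complementarity see [3, 8]. Stationarity concepts for problems such as (1) were developed in [4, 12]. Convergence theorems for general problems of this kind usually require a regularity condition at the limit. Recent examples are [6], for a semidefinite augmented Lagrangian method, and [2], for bilevel programs. For barrier smoothing of bilevel programs, convergence of derivatives at strictly complementary points is studied in [7].

The main result of [9], its Theorem 3.2, says that a limit of KKT points of the subproblems is S-stationary with probability one (w.p.1). It assumes that $\mathcal A^*$ is injective, that strict complementarity holds at the limit, and that no bound is active there. Its proof establishes linear independence of the constraint gradients, takes limits of the multipliers, and analyzes the resulting Lyapunov equations block by block. We know of no other proof.

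In this paper, we avoid all three steps. Differentiating the Lagrangian along a single curve gives an estimate from which multipliers for (1) can be written down. The results are as follows.

- Theorem 3.2 proves S-stationarity of the limit if no bound is active there, or if $\mathcal A$ is injective. It contains [9, Theorem 3.2].
- The companion statement [9, Theorem 3.1] says that limits of global minimizers are global minimizers whenever $\mathcal A$ is injective. It is false in that generality (Example 4.1). Theorem 3.1 proves it under an additional primal–dual Slater condition.

Two ingredients are classical. The zeros of the smoothing function are the central path points [8], and the inequality in our main estimate is the one expressing that $-\log\det$ is a barrier with parameter $m$ [10]. We prove both where they are used, and we rely on no lemma of [9].

Section 2 recalls S-stationarity and the smoothing function. Section 3 contains the two convergence theorems, whose proofs are independent of each other. Section 4 gives the counterexample, and Section 5 concludes.

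As for notation, $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices, with the trace inner product and Frobenius norm, and $\mathcal A^*$ is the adjoint of $\mathcal A$. The normal cone of the box at $c\in\mathcal C$ is
$$\mathcal N_{\mathcal C}(c):=\{\nu:\nu^T(c'-c)\le0\ \text{ for all } c'\in\mathcal C\}.$$
One vector $\nu\in\mathcal N_{\mathcal C}(c)$ stands for the two multipliers of the lower and upper bounds in [9], together with their sign and complementarity conditions.

## 2 Preliminaries

Let $z=(c,x,Y)$ be feasible for (1). Choose an orthogonal matrix $P$ with $P^T(Y-S(x))P=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, and let $\alpha,\beta,\gamma$ index the positive, zero and negative $\sigma_i$. Write $\tilde X:=P^TXP$.

By complementarity, $Y$ and $S(x)$ are the positive and negative parts of $Y-S(x)$. Thus, in the basis $P$, the matrix $Y$ vanishes outside the $\alpha\alpha$ block and $S(x)$ vanishes outside the $\gamma\gamma$ block. Strict complementarity means $\beta=\emptyset$.

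The following is the definition of [12], as used in [9, Definition 2.1], written out for (1).

**Definition 2.1.** Put $r:=c^Tx-v^*$. The feasible point $z$ is *S-stationary* if there are $\nu\in\mathcal N_{\mathcal C}(c)$, $\lambda\in\mathbb R^n$ and $\Gamma_G,\Gamma_H\in\mathbb S^m$ such that
$$rx+\lambda+\nu=0,\qquad rc+\mathcal A^*\Gamma_H=0,\qquad \mathcal A\lambda+\Gamma_G=0,\tag{2}$$
and
$$\begin{gathered}(\tilde\Gamma_G)_{\alpha\alpha}=0,\quad(\tilde\Gamma_G)_{\alpha\beta}=0,\quad(\tilde\Gamma_G)_{\beta\beta}\preceq0,\\ (\tilde\Gamma_H)_{\gamma\gamma}=0,\quad(\tilde\Gamma_H)_{\gamma\beta}=0,\quad(\tilde\Gamma_H)_{\beta\beta}\succeq0,\\ \sigma_i(\tilde\Gamma_G)_{ij}=\sigma_j(\tilde\Gamma_H)_{ij}\quad(i\in\alpha,\ j\in\gamma).\end{gathered}\tag{3}$$

For $\mu>0$, the smoothed Fischer–Burmeister function is
$$\Phi_\mu(Y,H):=Y-H-(Y^2+H^2+2\mu^2I)^{1/2},\qquad Y,H\in\mathbb S^m.$$
It is smooth, because the matrix under the root is positive definite. We need only its zero set, which is known [8].

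**Lemma 2.1.** *For $Y,Z\in\mathbb S^m$, we have $\Phi_\mu(Y,-Z)=0$ if and only if $Z\succ0$ and $Y=\mu^2Z^{-1}$.*

*Proof.* By squaring, the equation is equivalent to $Y+Z\succeq0$ and $YZ+ZY=2\mu^2I$. These hold if $Z\succ0$ and $Y=\mu^2Z^{-1}$. Conversely, in an orthonormal basis where $Z=\operatorname{diag}(s_i)$, they give $s_i+Y_{ii}\ge0$ and $(s_i+s_j)Y_{ij}=2\mu^2\delta_{ij}$. Hence $s_i>0$ and $Y=\operatorname{diag}(\mu^2/s_i)$. □

## 3 The SAA method and convergence results

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Define $\mathcal A_N$, $B_N$ and $S_N(x):=B_N-\mathcal A_Nx$ using means over the first $N$ samples in place of expectations. For positive numbers $\mu_N\to0$, the subproblem of [9] is
$$\min\ f(z)\quad\text{s.t.}\quad c\in\mathcal C,\quad c+\mathcal A_N^*Y=0,\quad \Phi_{\mu_N}(Y,-S_N(x))=0.\tag{4}$$
By the strong law of large numbers, $(\mathcal A_N,B_N)\to(\mathcal A,B)$ w.p.1. We work on this event, so the arguments in this section are deterministic.

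By Lemma 2.1, the two equality constraints in (4) say that
$$S_N(x)\succ0,\qquad Y=\mu_N^2S_N(x)^{-1},\qquad c=-\mathcal A_N^*Y.\tag{5}$$
In particular, $\langle Y,S_N(x)\rangle=m\mu_N^2$. Consequently, **every limit of feasible points of (4), as $N\to\infty$, is feasible for (1).**

We first treat global minimizers. Of the next two assumptions, only the first is imposed in [9, Theorem 3.1].

**Assumption I.** The operator $\mathcal A$ is injective.

**Assumption S.** There are $\hat x$ and $\hat Y\succ0$ such that $S(\hat x)\succ0$ and $\hat c:=-\mathcal A^*\hat Y\in\mathcal C$.

**Theorem 3.1.** *Under Assumptions I and S, the following holds w.p.1. If $z_N$ is a global minimizer of (4) and $z_N\to z^*$, then $z^*$ is a global minimizer of (1).*

*Proof.* We use the duality identity
$$c^Tx+\langle B_N,Y\rangle=\langle S_N(x),Y\rangle\qquad\text{whenever }c=-\mathcal A_N^*Y.\tag{6}$$
Let $\bar z=(\bar c,\bar x,\bar Y)$ be feasible for (1). Fix $t\in(0,1)$ and set $(c_t,x_t,Y_t):=(1-t)\bar z+t(\hat c,\hat x,\hat Y)$. Then $c_t=-\mathcal A^*Y_t\in\mathcal C$, $Y_t\succ0$ and $S(x_t)\succ0$.

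For large $N$, the operator $\mathcal A_N$ is injective. The matrices
$$Y_{t,N}:=Y_t-\mathcal A_N(\mathcal A_N^*\mathcal A_N)^{-1}(c_t+\mathcal A_N^*Y_t)$$
satisfy $c_t=-\mathcal A_N^*Y_{t,N}$ and converge to $Y_t$. So $Y_{t,N}\succ0$ and $S_N(x_t)\succ0$ for large $N$.

We now apply the standard construction of a central path point (see [11]). On the nonempty set $\{x:S_N(x)\succ0\}$, consider $c_t^Tx-\mu_N^2\log\det S_N(x)$. By (6), it differs by a constant from
$$\langle Y_{t,N},S_N(x)\rangle-\mu_N^2\log\det S_N(x).$$
Since $Y_{t,N}\succ0$, the eigenvalues of $S_N(x)$ stay in a compact subinterval of $(0,\infty)$ on each sublevel set. As $\mathcal A_N$ is injective, the sublevel sets are compact, and there is a minimizer $x'_N$. The gradient vanishes there, so $(c_t,x'_N,Y'_N)$ satisfies (5) with $Y'_N:=\mu_N^2S_N(x'_N)^{-1}$. This point is therefore feasible for (4).

Applying (6) to the pairs $(x'_N,Y_{t,N})$, $(x'_N,Y'_N)$ and $(x_t,Y'_N)$ gives
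$$-\langle B_N,Y_{t,N}\rangle\le c_t^Tx'_N=m\mu_N^2-\langle B_N,Y'_N\rangle\le m\mu_N^2+c_t^Tx_t .$$
The optimality of $z_N$ now yields
$$f(z_N)\le\tfrac12\max\big\{(-\langle B_N,Y_{t,N}\rangle-v^*)^2,\ (m\mu_N^2+c_t^Tx_t-v^*)^2\big\}.$$
Let $N\to\infty$ and then $t\to0$. Since $-\langle B,\bar Y\rangle=\bar c^T\bar x$ by complementarity, we obtain $f(z^*)\le f(\bar z)$. □

**Remark 3.1.** Suppose that Slater's condition $S(\hat x)\succ0$ holds, as in the introduction of [9]. Then Assumption S holds as soon as $-\mathcal A^*Y$ is interior to $\mathcal C$ for some $Y\succeq0$: take $\hat Y=Y+\eta I$ with small $\eta>0$. This covers the case where no bound is active at $z^*$. It also covers the case where $c^L<c^U$ and the forward problem has an optimal solution for every $c\in\mathcal C$, since under Slater's condition a finite optimal value implies dual feasibility [11].

We turn to stationary points. A feasible point $z_N$ of (4) is a *KKT point* if there are $\nu_N\in\mathcal N_{\mathcal C}(c_N)$, $\lambda_N\in\mathbb R^n$ and $\Gamma_N\in\mathbb S^m$ such that the gradient of
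$$L_N(z):=f(z)+\nu_N^Tc+\lambda_N^T(c+\mathcal A_N^*Y)+\langle\Gamma_N,\Phi_{\mu_N}(Y,-S_N(x))\rangle$$
vanishes at $z_N$. This is system (29) of [9]. The next theorem is our main result, and it does not use Assumption S.

**Theorem 3.2.** *The following holds w.p.1. Let $z_N=(c_N,x_N,Y_N)$ be KKT points of (4) with $z_N\to z^*=(c^*,x^*,Y^*)$. Suppose that*

*(a) $c^L<c^*<c^U$ componentwise, or*

*(b) $\mathcal A$ is injective.*

*Then $z^*$ is an S-stationary point of (1).*

*Proof.* We have already seen that $z^*$ is feasible. Put
$$r_N:=c_N^Tx_N-v^*,\qquad w_N:=r_Nx_N+\nu_N,$$
$$Z_N:=S_N(x_N)\succ0,\qquad M_N:=Z_N^{-1/2}(\mathcal A_Nw_N)Z_N^{-1/2}.$$

*The estimate.* Fix $N$. For small $|t|$, define a curve $z(t)$ with $z(0)=z_N$ by
$$x(t):=x_N+tw_N,\qquad Y(t):=\mu_N^2S_N(x(t))^{-1},\qquad c(t):=-\mathcal A_N^*Y(t).$$
The curve satisfies (5), so the last two terms of $L_N$ vanish along it. It need not respect the bounds, because the full gradient of $L_N$ is zero at $z_N$. Using $Y'(0)=\mu_N^2Z_N^{-1}(\mathcal A_Nw_N)Z_N^{-1}$, we obtain
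$$\begin{aligned}0=\frac{d}{dt}L_N(z(t))\Big|_{t=0}&=r_Nc_N^Tw_N+(r_Nx_N+\nu_N)^Tc'(0)\\&=-r_N\langle Y_N,\mathcal A_Nw_N\rangle-\langle\mathcal A_Nw_N,Y'(0)\rangle\\&=-\mu_N^2\big(r_N\operatorname{tr}M_N+\|M_N\|^2\big).\end{aligned}$$
By the Cauchy–Schwarz inequality, $|\operatorname{tr}M_N|\le\sqrt m\,\|M_N\|$. Hence
$$\|M_N\|\le\sqrt m\,|r_N|.\tag{7}$$

*The limit.* We have $r_N\to r:=(c^*)^Tx^*-v^*$ and $Z_N\to Z:=S(x^*)$. By (7), both $M_N$ and $\mathcal A_Nw_N=Z_N^{1/2}M_NZ_N^{1/2}$ are bounded.

The sequence $w_N$ is bounded as well. In case (a), $\nu_N=0$ for large $N$, so $w_N=r_Nx_N$. In case (b), the least singular value of $\mathcal A_N$ is bounded away from zero for large $N$.

Pass to a subsequence with $w_N\to w$ and $M_N\to M$. The graph of $\mathcal N_{\mathcal C}$ is closed and the square root is continuous on the positive semidefinite cone, so
$$\nu:=w-rx^*\in\mathcal N_{\mathcal C}(c^*),\qquad \mathcal Aw=Z^{1/2}MZ^{1/2}.\tag{8}$$

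*The multipliers.* Take this $\nu$ and
$$\lambda:=-w,\qquad\Gamma_G:=\mathcal Aw,\qquad\Gamma_H:=rY^*.$$
The first and third equations of (2) hold by definition, and the second is $r(c^*+\mathcal A^*Y^*)=0$. In the basis $P$ associated with $z^*$, the matrix $\Gamma_H$ vanishes outside the $\alpha\alpha$ block. By (8), $\Gamma_G$ vanishes outside the $\gamma\gamma$ block, since $Z^{1/2}$ does. Thus every block that occurs in (3) is zero, and (3) holds. □

**Remark 3.2.** Theorem 3.2 of [9] is case (a) with two further hypotheses, namely $\beta=\emptyset$ and injectivity of $\mathcal A^*$. The latter forces $n\ge m(m+1)/2$, which fails in both numerical experiments of [9]. The proof above never estimates $\Gamma_N$ and does not need the multipliers to be unique. Both theorems of this section also hold for accumulation points, by the same proofs along a subsequence.

## 4 A counterexample

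We show that Assumption S cannot be omitted from Theorem 3.1, even when the forward problem satisfies Slater's condition.

**Example 4.1.** Let $n=m=4$, $v^*=-2$ and $\mu_N=N^{-4}$, and let $\xi$ be uniform on $[-1,1]$. Fix $\delta\ge0$ and put
$$\mathcal C:=[-2,1]\times[-\delta,0]\times[-\delta,0]\times[2,2+\delta].$$
Define the data by
$$B(\xi)-\sum_{i=1}^4x_iA_i(\xi)=\begin{bmatrix}1+u_1&0\\0&1-u_1\end{bmatrix}\oplus\begin{bmatrix}x_3&u_2\\u_2&x_4\end{bmatrix},$$
where
$$u_1:=x_1+\xi(x_2-x_3),\qquad u_2:=\tfrac12\big((1-\xi)x_3-x_2\big).$$
The data are affine in $\xi$. The mean data therefore correspond to $\xi=0$, and the sample data to $\xi=\varepsilon:=\frac1N\sum_{k\le N}\xi_k$. For every $\xi$, the map $x\mapsto(u_1,u_2,x_3,x_4)$ is a linear bijection, so Assumption I holds. Slater's condition holds because $S(0,1,1,1)=I$.

The sum $\xi_1+\dots+\xi_N$ has a density bounded by $1/2$, so $\mathbb P(|\varepsilon|\le N^{-3})\le N^{-2}$. By the Borel–Cantelli lemma, w.p.1 we have $|\varepsilon|>N^{-3}$ for all large $N$. Writing $\tau:=\mu_N^2$, we conclude that $\varepsilon\neq0$ eventually and $\tau/\varepsilon^2\to0$.

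*Feasible points of (4).* By (5), every feasible $Y$ has the form
$$Y=\begin{bmatrix}p&0\\0&q\end{bmatrix}\oplus\begin{bmatrix}a&b\\b&d\end{bmatrix}\succ0,\qquad p=\frac{\tau}{1+u_1},\quad q=\frac{\tau}{1-u_1}.$$
The equation $c=-\mathcal A_N^*Y$ reads
$$c_1=p-q,\quad c_2=\varepsilon c_1-b,\quad c_3=a+(1-\varepsilon)b-\varepsilon c_1,\quad c_4=d.\tag{9}$$
Hence $a-\varepsilon^2c_1=(1-\varepsilon)c_2+c_3\le0$. Since $a>0$, this forces $0<c_1\le1$.

From $1/p+1/q=2/\tau$ and $p-q=c_1$ we get $p+q=\tau+\sqrt{\tau^2+c_1^2}$. Then (6) gives
$$c^Tx-v^*=4\tau-(p+q)+2=2+3\tau-\sqrt{\tau^2+c_1^2}.$$
The right side is positive and decreasing for $c_1\in(0,1]$. So every feasible point with $c_1=1$ is a global minimizer of (4).

*A convergent sequence of minimizers.* Take $c_N:=(1,0,0,2)$. Define $Y_N$ by
$$p-q=1,\qquad p+q=\tau+\sqrt{\tau^2+1},\qquad(a,b,d)=(\varepsilon^2,\varepsilon,2),$$
and define $x_N$ by
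$$u_1=\tau/p-1,\qquad u_2=-\tau/\varepsilon,\qquad x_3=2\tau/\varepsilon^2,\qquad x_4=\tau.$$
Then $Y_N\succ0$, $S_N(x_N)=\tau Y_N^{-1}$, and (9) holds. Thus $z_N$ is a global minimizer of (4) for all large $N$, and w.p.1
$$z_N\to z^*=\big((1,0,0,2),\ (-1,0,0,0),\ \operatorname{diag}(1,0,0,2)\big),\qquad f(z^*)=\tfrac12 .$$
However,
$$\bar z=\big((-2,0,0,2),\ (1,0,0,0),\ \operatorname{diag}(0,2,0,2)\big)$$
is feasible for (1), and $f(\bar z)=0$. So $z^*$ is not a global minimizer of (1).

**Remark 4.1.** For $\delta>0$, the box has interior points. For $\delta=0$, the forward problem attains its optimal value $-|c_1|$ for every $c\in\mathcal C$. Thus [9, Theorem 3.1] remains false if one adds Slater's condition and either one of these two properties. With Slater's condition and both properties, it is true by Theorem 3.1 and Remark 3.1.

**Remark 4.2.** The argument in [9] rests on its Lemma 3.2, which asserts convergence of the feasible sets. The proof of that lemma infers surjectivity of a Jacobian from injectivity, and the assertion can fail even under Assumptions I and S. For instance, take $n=1$, $m=2$, $\mathcal C=[1,2]$ and constant data with $S(x)=xI$. By (5), every feasible $Y$ in (4) is a multiple of $I$, whereas $(1,0,\operatorname{diag}(1,0))$ is feasible for (1). This is why our proof of Theorem 3.1 approximates only objective values.

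## 5 Concluding remarks

The S-stationarity theorem of [9] follows from the single estimate (7). The argument works without strict complementarity or surjectivity of $\mathcal A$, provided that the bounds are inactive at the limit or $\mathcal A$ is injective. The theorem on global minimizers needs a hypothesis beyond injectivity, and Assumption S is sufficient. As in [9], both results concern limits of given solutions of the subproblems and do not assert that such solutions exist or converge.
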